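\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Price of Signalling Safely in Cooperative Multi-Agent Constrained Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cooperative constrained linear bandit, a randomly selected agent chooses the action that all $N$ agents execute. This action is therefore a broadcast channel, but its sender must obey the cost constraint. We determine what this channel is worth on every communication graph, connected or not. Let $\gamma=\tau-c_0$ be the cost gap of the known feasible action, and let $M_k$ be the average distance, truncated at the horizon $T$, to the best $k$ centers of the graph. In fixed dimension, up to logarithmic factors and an additive $\gamma^{-2}$, the minimax regret is
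\[
\frac1\gamma\sqrt{\frac TN}+\min_{k\ge1}\Big\{k+\Big(\frac{M_k}{\gamma}\Big)^{2/3}\Big\}.
\]
The second term is $O((N/\gamma)^{2/5})$ on every connected graph, and paths attain this rate. With no edges it is of order $\min\{N,(T/\gamma)^{2/3}\}$. The exponent $2/3$ appears because the constraint forces each broadcast bit to cost a constant amount of regret. Our algorithm, \textit{Veto-OPLB}, needs neither the graph nor the identity of the selected agent. The lower bound uses two actions, and it holds even if the agents know both and send unbounded messages.
\end{abstract}

\section{Introduction}

Afsharrad, Oftadeh, Moradipari and Lall \cite{source} introduced a constrained linear bandit in which $N$ agents on a graph have different reward and cost parameters and want to act well for their averages. In each round a randomly selected agent chooses a policy. One action is drawn from it, and the whole network executes that action. The expected global cost of the selected agent's policy may not exceed a threshold $\tau$. Their algorithm shares observations along the edges only. Yet everybody sees the action, so the selected agent can also address the whole network at once, provided that it does so with a safe policy. We ask how much regret such signalling costs, and how far it can replace the edges.

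As an example, suppose that regional representatives take turns deciding whether a brand runs a promotion, and that the budget allows it half of the time. A representative who wants to report her local cost cannot raise its probability. She can only lower it, so each bit that she sends forfeits a constant amount of reward. If the regions are isolated for $n$ rounds, then $k$ bits reveal the average cost to within $1/\sqrt k$, and the regret $k+n/\sqrt k$ is at best $n^{2/3}$. On a path, $n$ rounds of messages merge the agents into $N/n$ communities, so about $N/n$ bits also suffice. The worst time scale has $N/n=n^{2/3}$, which suggests a regret of $N^{2/5}$. We prove this rate and its analogue for every graph.

\textbf{Linear and Constrained Bandits.} We use the confidence ellipsoids and rare updates of \cite{abbasi}. For a constraint in expectation, the OPLB algorithm \cite{clb} has regret $\tilde O(d\sqrt T/\gamma)$. It is pessimistic about costs and inflates the reward bonus by the factor $1+2/\gamma$. We take this rule and its optimism argument from there.

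\textbf{Multi-agent Bandits.} The randomly selected decision maker comes from \cite{malb}. The bound stated in \cite{source} is $\tilde O\big(\frac d\gamma\sqrt{T/(N\log(1/|\lambda_2|))}\big)$, where $\lambda_2$ is the second eigenvalue of a consensus matrix. The same network factor appears in \cite{malb} and in the conservative variant \cite{conservative}. When agents share one parameter and choose their own actions, the network need only add a delay term of order $\tilde O(d/\sqrt{\log(1/|\lambda_2|)})$ \cite{amani}; that paper also treats safety. When heterogeneous agents choose their own actions, disconnected graphs force linear regret \cite{xu}, and the adversarial minimax rate is known in terms of the spectral gap \cite{qiu}. On a path the bound of \cite{source} is of order $\sqrt{NT}$, and a consensus delay is of order $N$.

\textbf{Communication through Actions.} Bandit players have signalled through collisions \cite{sic} and through observed actions \cite{feng}. There, every player acts in every round and no constraint restricts the signal. Charging information to an input cost goes back to capacity per unit cost \cite{verdu}. Our lower bound builds on the gap-majority argument of Woodruff and Zhang \cite{wz} (see also \cite{braverman}), which combines a product posterior with anti-concentration. We add a bound on the revealed information in terms of regret, and an embedding into arbitrary graphs. Our protocol combines randomized distributed counting \cite{hyz}, error feedback \cite{seide} and exponential-shift clustering \cite{mpx,mpvx}. Optimality on every graph, for local edges combined with a weak global channel, has been studied for information dissemination in \cite{hybrid}.

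Our main results are an upper bound for arbitrary, time-varying decision sets (Theorem~\ref{thm:upper}) and a lower bound for each individual graph (Theorem~\ref{thm:lower}). Together they show that the $k$-median costs of the graph determine the minimax regret. To our knowledge, neither this characterization nor the resulting rates $N^{2/5}$ and $T^{2/3}$ were known for this model.

\section{Preliminaries}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\delta_x$ is the point mass at $x$. The \emph{mass} of a set $U$ of agents is $m(U)=|U|/N$. Given a failure probability $\delta\in(0,1)$, we put $\ell=\log(20NT/\delta)$. We use the following standard facts.

\begin{lemma}\label{lem:tools}
Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, with conditional means $\bar Y_t$.
\begin{enumerate}
\item[(i)] (Freedman \cite{freedman}.) Fix $V>0$. With probability at least $1-2e^{-\ell}$, we have $|\sum_{t\le n}(Y_t-\bar Y_t)|\le\sqrt{2V\ell}+\ell$ for all $n$ with $\sum_{t\le n}\bar Y_t\le V$.
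\item[(ii)] Each of $\sum\bar Y_t\le2\sum Y_t+2\ell$ and $\sum Y_t\le2\sum\bar Y_t+\ell$ holds with probability at least $1-e^{-\ell}$, because $\exp\sum(\bar Y_t/2-Y_t)$ and $\exp\sum(Y_t-2\bar Y_t)$ are supermartingales.
\item[(iii)] (\cite[Theorem 1]{abbasi}.) Let $x_t\in\mathbb R^d$ be predictable with $\|x_t\|\le L$, let $\eta_t$ be conditionally $R$-sub-Gaussian, and let $\Sigma_n=\lambda I+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-e^{-\ell}$, all $n\le T$ satisfy $\|\sum_{t\le n}x_t\eta_t\|_{\Sigma_n^{-1}}\le R\sqrt{d\log(1+TL^2/\lambda)+2\ell}$.
\item[(iv)] (Berry--Esseen \cite{shevtsova}.) A sum of independent $\{\pm1\}$-valued variables with total variance $V$ lies in a given interval of length $z$ with probability at most $z/\sqrt{2\pi V}+4/\sqrt V$.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}

\textbf{Initial setup.} The agents are the vertices $[N]$ of an undirected graph $G$. In each of $T\ge2$ rounds, every agent may send a message to each neighbor. The model is that of \cite{source}, except that $G$ may be disconnected.

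\textbf{Local bandit problems.} Agent $i$ has unknown parameters $\theta_*^i,\mu_*^i\in\mathbb R^d$. When the network plays $x_t$, the agent observes $x_t$ together with
\[
r_t^i=x_t^\top\theta_*^i+\eta_{r,t}^i,\qquad c_t^i=x_t^\top\mu_*^i+\eta_{c,t}^i .
\]

\textbf{The global bandit problem.} Let $\theta_*$ and $\mu_*$ be the averages of the local parameters, and put $r(x)=x^\top\theta_*$ and $c(x)=x^\top\mu_*$. In round $t$ all agents see a decision set $\calD_t$, which may depend on the past. An agent $a(t)$ is then selected uniformly and independently of the past. It chooses a distribution $\pi_t^{a(t)}$ on $\calD_t$, and $x_t$ is drawn from this distribution with fresh randomness. A run is \emph{safe} if
\begin{equation}\label{eq:safe}
\E_{\pi_t^{a(t)}}\,c\le\tau\qquad\text{for all }t\in[T].
\end{equation}
The regret is $\calR(T)=\sum_t\big(r_t^*-\E_{\pi_t^{a(t)}}r\big)$, where $r_t^*$ is the supremum of $\E_\pi r$ over distributions $\pi$ on $\calD_t$ with $\E_\pi c\le\tau$.

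\textbf{Assumptions.} These follow \cite{source}. We make explicit the independence of the noise across agents, which its analysis also uses.

\begin{assumption}\label{a1}
Given the past, $a(t)$ and $x_t$, the noise variables are $R$-sub-Gaussian and independent across agents.
\end{assumption}
\begin{assumption}\label{a2}
We have $\|\theta_*^i\|,\|\mu_*^i\|\le S$ for all $i$. Every $x\in\calD_t$ has $\|x\|\le L$ and $r(x),c(x)\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
A known action $x_0$ with known cost $c_0$ belongs to every $\calD_t$, and $\gamma=\tau-c_0\in(0,1]$.
\end{assumption}

\textbf{Network structure.} For a nonempty set $Z\subseteq[N]$ of centers, define
\begin{equation}\label{eq:phi}
M(Z)=\frac1N\sum_{i=1}^N\min\{\dist(i,Z),T\},\qquad
\Phi=\min_{Z}\Big\{|Z|+\Big(\frac{M(Z)}\gamma\Big)^{2/3}\Big\}.
\end{equation}
The distance between different components is infinite. Note that $1\le\Phi\le N$.

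Fix $G,T,d,\gamma$ and $R=S=L=1$. The \emph{minimax regret} $\calR^*$ is the infimum of the numbers $z$ for which some algorithm, on every instance satisfying the assumptions, is safe and has $\calR(T)\le z$ with probability at least $9/10$.

\section{Algorithm description}

Veto-OPLB is given in Algorithm~\ref{alg:main}. Of the network, an agent knows only $N$ and its own neighbors. We call a quantity \emph{public} if it is determined by the past actions and the decision sets, so that every agent can compute it. The agents maintain a public safe policy. The selected agent may follow this policy, or veto it and play $x_0$. The pattern of vetoes broadcasts the averages of the local estimates.

Time is divided into episodes, and each episode into stages $h=0,1,\dots$ of increasing precision. A public number $F\ge\gamma^{-2}$ serves as the signalling budget. Learning and communication run concurrently.

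\textbf{Exploration-exploitation.} Put
\[
\lambda=L^2/N,\qquad B=1+LS+R\sqrt{d\log(1+NT)+2\ell},\qquad\beta=B/\sqrt N .
\]
At the start of an episode, agent $i$ computes
\begin{equation}\label{eq:rls}
\Sigma=\lambda I+\sum x_tx_t^\top,\quad A=(\Sigma^{-1}+L^{-2}I)^{-1},\quad
\hat\theta^i=\Sigma^{-1}\sum x_tr_t^i,\quad\hat\mu^i=\Sigma^{-1}\sum x_tc_t^i ,
\end{equation}
with sums over all earlier rounds. These stay fixed during the episode. Let $\hat\theta,\hat\mu$ be the averages of the local estimates. The algorithm keeps public approximations $\tilde\theta,\tilde\mu$ of them.

If $\|x\|_{\Sigma^{-1}}\le1$, put $\psi(x)=x$ and $s(x)=\beta\|x\|_{\Sigma^{-1}}$. Otherwise put $\psi(x)=0$ and $s(x)=1$. In stage $h$, let
\[
\varepsilon=56\cdot2^{-h}B\sqrt{dF},\qquad b(x)=s(x)+\varepsilon\,\mathbf 1\{x\ne x_0\},
\]
\[
\bar r(x)=\psi(x)^\top\tilde\theta+(1+2/\gamma)\,b(x),\qquad
\bar c(x)=\begin{cases}\psi(x)^\top\tilde\mu+b(x),&x\ne x_0,\\ c_0,&x=x_0.\end{cases}
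\]
The public policy $\pi_t$ is chosen by a fixed rule to maximize $\E_\pi\bar r$, up to an error $1/T$, subject to $\E_\pi\bar c\le\tau$. The policy $\delta_{x_0}$ is always feasible. For finite $\calD_t$ this is a linear program. Define
\[
q_t=\pi_t(\calD_t\setminus\{x_0\}),\qquad s_t=\E_{\pi_t}s,\qquad u_t=q_t\,\mathbf 1\{s_t\le(\gamma+\varepsilon)q_t\}.
\]
We measure progress in communication by a public \emph{clock}, which advances by $u_t$ in round $t$. The indicator suspends signalling when a veto would waste valuable exploration. The selected agent uses
\[
\pi_t^{a(t)}=\alpha_t\pi_t+(1-\alpha_t)\delta_{x_0}.
\]
Here $\alpha_t=1$, unless $u_t>0$ and one of the transfers defined below is in progress.

\textbf{Communication along edges.} Given a scale $\rho\ge1$, the agents form clusters as in \cite{mpx}. Each agent $j$ draws an exponential shift $\xi_j$ with mean $2\rho$. Agent $i$ joins the agent $j$ that maximizes $\xi_j-\dist(i,j)$. For the resulting clusters $C$ and for $v\in(0,1]$, put
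\[
K(v)=\sum_C\min\{1,m(C)/v\}.
\]
This function is nonincreasing, with $K(1)=1$ and $K(v/2)\le2K(v)$. The clusters of mass at most $v$ have total mass at most $vK(v)$. Call the clustering \emph{good} if all shifts are at most $2\rho\ell$ and every ball of radius $\rho$ meets at most $4\ell$ clusters.

\begin{lemma}\label{lem:cluster}
The clustering is good with probability at least $1-2Ne^{-\ell}$. In that case it can be built in $O(\rho\ell)$ rounds, and the members of each cluster can learn the sum of their values in $O(\rho\ell)$ rounds, with messages of $O(1)$ real numbers. If also $\rho\le T$, then every nonempty $Z$ satisfies
\begin{equation}\label{eq:K}
K(v)\le4\ell|Z|+M(Z)/(\rho v).
\end{equation}
\end{lemma}
\begin{proof}
A shift exceeds $2\rho\ell$ with probability $e^{-\ell}$. By \cite[Lemma 2.2]{mpvx}, applied in each component, a ball of radius $\rho$ meets $k$ or more clusters with probability at most $(1-1/e)^{k-1}$. For $k=\lfloor4\ell\rfloor+1$ this is at most $e^{-\ell}$. A union bound gives the first claim.

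Agent $i$ starts with the value $\xi_i$. For $\lceil2\rho\ell\rceil$ rounds it takes the maximum of its own value and its neighbors' values minus one. This computes $\max_j(\xi_j-\dist(i,j))$. If its value has changed, it takes as parent a neighbor whose final value is larger by one. Almost surely no two shifts differ by an integer, so the parent is in the same cluster. Each cluster thus has a spanning tree of depth at most $2\rho\ell$, on which sums are collected and returned.

Finally, at most $4\ell|Z|$ clusters come within distance $\rho$ of $Z$. The others have total mass at most $M(Z)/\rho$.
\end{proof}

We reserve a fixed number $\Theta(\rho\ell)$ of rounds, and at least $\rho$ rounds, for the clustering and for each summation. The schedule is therefore public.

\textbf{Communication through vetoes.} Suppose that agent $i$ holds $f_i\in[0,1]$, and that we want to make the average $\bar f$ public. Listeners do not know who is speaking. Large clusters cannot afford to fall silent while small ones speak, so their ordinary play corrupts the signal. We therefore let small clusters go first, and have large clusters correct afterwards for the noise that they caused.

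The agents keep a public number $P$, and each cluster keeps a residual $y_C$, such that
\begin{equation}\label{eq:ledger}
P+\sum_Cy_C=\bar f .
\end{equation}
Initially $P=0$ and $y_C=\frac1N\sum_{i\in C}f_i$. Clusters that have finished are \emph{retired}. The basic operation $\mathrm{transfer}(v,z)$ has a threshold $v\in(0,1]$ and an amplitude $z\ne0$. It sets
\[
\alpha_C=\begin{cases}0&\text{if $C$ is retired},\\ 1&\text{if }m(C)>v,\\ y_C/(z\,m(C))\text{ clipped to }[0,1]&\text{otherwise.}\end{cases}
\]
Retired clusters will always have mass at most $v$. The transfer lasts until the clock has advanced by an amount $Q\ge100\ell/v$. Since $u_t\le1$, we have $Q\le200\ell/v$. In a round with $u_t>0$, a selected agent from cluster $C$ uses $\alpha_t=\alpha_C$, and it is said to raise a \emph{flag} if $x_t\ne x_0$.

Let $X_U$ count the flags raised by the agents in $U$. The total $X_{[N]}$ is public, and each cluster obtains its own $X_C$ by a summation after the transfer. The updates
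\[
P\gets P+zX_{[N]}/Q,\qquad y_C\gets y_C-zX_C/Q
\]
preserve \eqref{eq:ledger}. Algorithm~\ref{alg:publish} arranges the transfers.

Let $U$ be a union of clusters. Given the past, an agent in $U$ raises a flag in round $t$ with probability $u_t\sum_{C\subseteq U}\alpha_Cm(C)$. Apply Lemma~\ref{lem:tools}(i) with $V=200\ell\,m(U)/v$ and divide by $Q$. The probability that the transfer is completed and violates
\begin{equation}\label{eq:accurate}
\Big|\frac{X_U}Q-\sum_{C\subseteq U}\alpha_Cm(C)\Big|\le\frac{\sqrt{v\,m(U)}}5+\frac v{100}
\end{equation}
is then at most $2e^{-\ell}$. Call a transfer \emph{accurate} if \eqref{eq:accurate} holds for each single cluster and for the union of the clusters of mass at most $v$.

\begin{lemma}\label{lem:publish}
Let $w=2^{-h}$ and let the clustering be good. The call $\mathrm{publish}(f,w)$ makes at most $1+6h^2$ transfers. In each of them, the conditional means of $(1-\alpha_t)u_t$ sum to at most $200\ell K(w)$. If all transfers are accurate, then the output satisfies $|P-\bar f|\le2w\sqrt{K(w)}$.
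\end{lemma}
\begin{proof}
There are $h$ values of $v$ in the loop, each with $\log_2(v^2/w^3)\le3h$ amplitudes. Only clusters of mass at most $v$ veto. The conditional means therefore sum to at most $(200\ell/v)\cdot vK(v)\le200\ell K(w)$.

By \eqref{eq:ledger} it remains to bound the final residuals. Let $U$ be the union of the clusters of mass at most $w$. In the first transfer these have $\alpha_Cm(C)=y_C$, and $m(U)\le wK(w)$. By \eqref{eq:accurate}, their residuals afterwards sum to at most $w\sqrt{K(w)}$ in absolute value. Retired clusters raise no flags, so this sum never changes again.

For a cluster with $m(C)>v/2$, \eqref{eq:accurate} gives
\begin{equation}\label{eq:half}
\big|X_C/(Q\,m(C))-\alpha_C\big|\le1/2 .
\end{equation}
Write $e_C=y_C/m(C)$. We claim that all unretired clusters have $|e_C|\le(v/w)^2$ when the loop reaches $v$. For $v=2w$ this holds, since the first transfer leaves $|e_C|\le3/2$.

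Consider the pair of transfers with amplitudes $z>0$ and $-z$. Suppose that $v/2<m(C)\le v$ and $|e_C|\le z$. By \eqref{eq:half}, the first transfer moves a nonnegative $e_C$ into $[-z/2,z/2]$, and it leaves a negative one unchanged. The second does the same with the signs exchanged. Thus $|e_C|\le z/2$ after the pair, and $|e_C|\le w$ when $C$ retires.

If instead $m(C)>v$, then $\alpha_C=1$ in both transfers. By \eqref{eq:half}, the pair changes $e_C$ by at most $z$. The amplitudes sum to at most $2(v/w)^2$, so afterwards $|e_C|\le3(v/w)^2\le(2v/w)^2$. This proves the claim. In the end every cluster outside $U$ has $|y_C|\le w\,m(C)$, and these bounds sum to at most $w\le w\sqrt{K(w)}$.
\end{proof}

\begin{algorithm}[H]
\caption{Veto-OPLB}\label{alg:main}
\begin{algorithmic}[1]
\Statex Every round is played with $\pi_t^{a(t)}$. An episode ends, abandoning any unfinished work, as soon as the sum of $\|x_t\|_{\Sigma^{-1}}^2$ over its rounds reaches $1$. The run stops after round $T$.
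\State $F\gets\gamma^{-2}$
\For{each episode}
\State Compute \eqref{eq:rls} and set $\tilde\theta,\tilde\mu\gets0$
\For{$h=0,1,2,\dots$}
\State Set $w\gets2^{-h}$ and $\rho\gets2^h\gamma\sqrt F$
\State Cluster at scale $\rho$; agent $i$ learns the mass of its cluster $C_i$
\For{$v=1,\frac12,\dots,w$}\Comment{test the budget}
\State $\hat K\gets\mathrm{publish}(f,v)/v$ with $f_i=\min\{1,v/m(C_i)\}$
\State \textbf{if} $\hat K>F$ \textbf{then} double $F$ and end the episode
\EndFor
\For{each of the $2d$ coordinates $g_i$ of $(A^{1/2}\hat\theta^i,A^{1/2}\hat\mu^i)$}
\State $\tilde g\gets B\,(2\,\mathrm{publish}(f,w)-1)$ with $f_i=(1+g_i/B)/2$ clipped to $[0,1]$
\EndFor
\State Update $\tilde\theta,\tilde\mu$ so that $(A^{1/2}\tilde\theta,A^{1/2}\tilde\mu)$ has the coordinates $\tilde g$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\mathrm{publish}(f,w)$}\label{alg:publish}
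\begin{algorithmic}[1]
\State Set $P\gets0$ and $y_C\gets\frac1N\sum_{i\in C}f_i$; no cluster is retired
\State $\mathrm{transfer}(w,1)$; retire the clusters of mass at most $w$
\For{$v=2w,4w,\dots,1$}\Comment{empty if $w=1$}
\For{$z=(v/w)^2,\frac12(v/w)^2,\dots,2w$}
\State $\mathrm{transfer}(v,z)$; $\mathrm{transfer}(v,-z)$
\EndFor
\State Retire the clusters of mass at most $v$
\EndFor
\State \Return $P$
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

Let $\mathcal G$ be the event on which the following hold.
\begin{itemize}
\item All clusterings are good and all completed transfers are accurate.
\item Lemma~\ref{lem:tools}(iii) holds for the $2N$ local noise sequences, and with $R/\sqrt N$ for the two averaged sequences.
\item In Lemma~\ref{lem:tools}(ii), the first inequality holds for $Y_t=s(x_t)/B$ and the second for $Y_t=(1-\alpha_t)u_t$.
\end{itemize}
At most $T$ clusterings and $T$ transfers are started, and their failure bounds hold conditionally on the past. So $\mathcal G$ fails with probability at most $\big(2NT+2(N+1)T+2(N+1)+2\big)e^{-\ell}\le\delta$. We first show that on $\mathcal G$ the budget stays small and the public policy is safe and nearly optimal.

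\begin{theorem}\label{thm:conf}
Let Assumptions \ref{a1}--\ref{a3} hold. On $\mathcal G$:
\begin{enumerate}
\item[(i)] every call $\mathrm{publish}(f,v)$ has $K(v)\le12F$, and always $F\le F_*:=\max\{\gamma^{-2},30\ell\Phi\}$;
\item[(ii)] the run is safe, and $r_t^*-\E_{\pi_t}r\le\frac4\gamma(s_t+\varepsilon q_t)+\frac1T$ in every round.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In a test we have $\bar f=vK(v)$, so Lemma~\ref{lem:publish} gives $|\hat K-K(v)|\le2\sqrt{K(v)}$. Since $2\sqrt K\le K/2+2$, a passed test implies $K(v)\le2F+4\le6F$. The first claim now follows from $K(1)=1$ and $K(v/2)\le2K(v)$.

A stage reaches its tests only if $\rho\le T$. Let $Z$ attain \eqref{eq:phi}, so that $|Z|\le\Phi$ and $M(Z)\le\gamma\Phi^{3/2}$. Recall that $\rho w=\gamma\sqrt F$. If $F\ge15\ell\Phi$, then \eqref{eq:K} gives
\[
\hat K\le3K(w)\le3\big(4\ell\Phi+\Phi^{3/2}/\sqrt F\big)\le15\ell\Phi\le F .
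\]
Such a budget is never doubled, which proves the second claim.

(ii) By linearity, $\hat\theta$ is the regularized least-squares estimate for the averaged rewards. Lemma~\ref{lem:tools}(iii) and $\sqrt\lambda S=LS/\sqrt N$ give $\|\hat\theta-\theta_*\|_\Sigma\le\beta$. Together with $r(x)\in[0,1]$, this shows that $|\psi(x)^\top\hat\theta-r(x)|\le s(x)$ for every $x\in\calD_t$.

Next, $\hat\theta^i=(I-\lambda\Sigma^{-1})\theta_*^i+\Sigma^{-1}\sum x_t\eta_{r,t}^i$. Using $A\preceq L^2I$ for the first term and $A\preceq\Sigma$ for the second, we get $\|\hat\theta^i\|_A\le B$. So the inputs $f_i$ are never clipped. In stage $h\ge1$, the vector $\tilde\theta$ was published with $w=2^{1-h}$ after a passed test. By Lemma~\ref{lem:publish},
\[
\|\tilde\theta-\hat\theta\|_A\le\sqrt d\cdot2B\cdot2\cdot2^{1-h}\sqrt{6F}\le\varepsilon/(2\sqrt2).
\]
The same bound holds in stage $0$, where $\tilde\theta=0$. Since $\|\psi(x)\|_{A^{-1}}^2\le2$, we obtain $|\psi(x)^\top(\tilde\theta-\hat\theta)|\le\varepsilon/2$. All of this holds for the costs as well. With $\kappa=\psi(x_0)^\top(\tilde\theta-\hat\theta)$, it follows that $|\psi(x)^\top\tilde\theta-\kappa-r(x)|\le b(x)$ for all $x$, including $x_0$. Therefore
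\begin{equation}\label{eq:sandwich}
r+\tfrac2\gamma b\le\bar r-\kappa\le r+\tfrac4\gamma b,\qquad c\le\bar c\le c+2b .
\end{equation}
In particular $\E_{\pi_t}c\le\tau$. Mixing with $\delta_{x_0}$ preserves this inequality, so the run is safe.

The rest follows \cite{clb}. Take any $\pi$ with $\E_\pi c\le\tau$, put $p=\gamma/(\gamma+2\E_\pi b)$, and let $\pi'=p\pi+(1-p)\delta_{x_0}$. By \eqref{eq:sandwich}, $\E_{\pi'}\bar c\le c_0+p(\gamma+2\E_\pi b)=\tau$, and
\[
\E_{\pi'}\bar r-\kappa\ge p\,\E_\pi r+\tfrac{2p}\gamma\E_\pi b=p\,\E_\pi r+1-p\ge\E_\pi r .
\]
Hence $r_t^*-1/T\le\E_{\pi_t}\bar r-\kappa\le\E_{\pi_t}r+\frac4\gamma(s_t+\varepsilon q_t)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold and let $G$ be any graph. With probability at least $1-\delta$, Veto-OPLB is safe and
\[
\calR(T)=O\Big(\frac{d\,\ell}\gamma\sqrt{\frac TN}+d^3\ell^8\big(\Phi+\gamma^{-2}\big)\Big).
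\]
The implied constant depends only on $R$ and $LS$.
\end{theorem}
\begin{proof}
We work on $\mathcal G$ and first show that
\begin{equation}\label{eq:round}
r_t^*-\E_{\pi_t^{a(t)}}r\le\frac8\gamma\,\alpha_ts_t+5(1-\alpha_t)u_t+\frac8\gamma\,\varepsilon u_t+\frac1T .
\end{equation}
If $u_t=0$, then $\alpha_t=1$ and $\varepsilon q_t\le s_t$, so this follows from Theorem~\ref{thm:conf}(ii). If $u_t>0$, then $u_t=q_t$ and $s_t\le\alpha_ts_t+(1-\alpha_t)\gamma u_t+\varepsilon u_t$. The veto loses a further $(1-\alpha_t)(\E_{\pi_t}r-r(x_0))\le(1-\alpha_t)u_t$. Substituting in Theorem~\ref{thm:conf}(ii) gives \eqref{eq:round}.

Next we count episodes. One that ends by the norm rule at least doubles $\det\Sigma$, because $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$. This happens at most $d\log_2(1+NT)$ times. The budget is doubled at most $\log_2(30\ell N)$ times. So there are $E=O(d\ell)$ episodes. A completed stage $h$ takes at least $\rho\ge2^h$ rounds. Hence always $h=O(\ell)$, and there are $O(d\ell^2)$ stages in all.

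\emph{Exploration.} Omit the last round of each episode. The values $\|x_t\|_{\Sigma^{-1}}^2$ over the other rounds of that episode sum to less than $1$. Cauchy--Schwarz and $s\le B$ give $\sum_ts(x_t)\le\beta\sqrt{TE}+BE$. The conditional mean of $s(x_t)$, given the past and $a(t)$, is at least $\alpha_ts_t$; this is the conditioning we use for $s(x_t)$ in $\mathcal G$. Since $B=O(\sqrt{d\ell})$,
\[
\frac1\gamma\sum_t\alpha_ts_t\le\frac2\gamma\big(\beta\sqrt{TE}+BE+B\ell\big)=O\Big(\frac{d\ell}\gamma\sqrt{\frac TN}+\frac{(d\ell)^{3/2}}\gamma\Big).
\]

\emph{Vetoes.} A stage makes at most $2d+h+1$ calls, and so $O(d\ell^3)$ transfers. By Lemma~\ref{lem:publish} and Theorem~\ref{thm:conf}(i), the conditional means of $(1-\alpha_t)u_t$, taken before $a(t)$ is drawn, sum to $O(d\ell^4F_*)$ over the stage. On $\mathcal G$ this gives $\sum_t(1-\alpha_t)u_t=O(d^2\ell^6F_*)$.

\emph{Imprecision.} The clustering, each summation and each transfer advance the clock by $O(\ell\rho)$, because $u_t\le1$ and $1/v\le2^h\le\rho$. Over stage $h$, therefore,
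\[
\frac1\gamma\sum\varepsilon u_t=O\Big(\frac{2^{-h}B\sqrt{dF}}\gamma\cdot d\ell^4\cdot2^h\gamma\sqrt F\Big)=O(d^2\ell^{9/2}F_*).
\]
Summing over the $O(d\ell^2)$ stages and using $F_*\le30\ell(\Phi+\gamma^{-2})$ completes the proof.
\end{proof}

\section{Lower Bound}

Throughout this section $\gamma\le1/4$. We use the instances
\[
d=1,\qquad\calD_t=\{0,1\},\qquad x_0=0,\qquad\tau=\gamma,\qquad\theta_*^i=1 .
\]
Padding with zeros embeds them in any dimension. Let $p_t$ be the probability that $\pi_t^{a(t)}$ gives to action $1$. If $\mu_*\in[\gamma,1]$, then safety means $p_t\le p^*:=\gamma/\mu_*$, and $\calR(T)=\sum_t(p^*-p_t)$. We allow the agents to know $G$ and the whole sequence $a(1),\dots,a(T)$, to share randomness, and to send unbounded messages.

For $w\le1/J$, put $n=\lceil\gamma\sqrt J/w\rceil$. A \emph{system of $J$ islands} consists of $J$ disjoint sets of agents with a common mass $w>0$ and pairwise distances greater than $2n$, where $n\le T$. If $J\ge\gamma^{-2}$, then $n\le2\gamma\sqrt J/w$. We show that each island costs a constant amount of regret, and then that every graph has nearly $\Phi$ islands.

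\begin{lemma}\label{lem:islands}
If $G$ has a system of $J\ge10^6\gamma^{-2}$ islands, then $\calR^*\ge J/1000$, even for noiseless observations.
\end{lemma}
\begin{proof}
Suppose that an algorithm guarantees safety and regret at most $J/1000$ with probability $9/10$. Draw $\sigma\in\{\pm1\}^J$ uniformly. Put $\mu_*^i=2\gamma+\sigma_j/2$ on island $j$ and $\mu_*^i=2\gamma$ elsewhere, so that $\mu_*=2\gamma+\frac w2\sum_j\sigma_j$.

By Chebyshev's inequality, $|\sum_j\sigma_j|\le4\sqrt J$ with probability at least $15/16$. In that case $|\mu_*-2\gamma|\le2w\sqrt J\le\gamma$, so the instance satisfies the assumptions and $|p^*-\frac12|\le w\sqrt J/\gamma$. Let $\mathcal E$ be the event that this happens and that the guarantee is met. It has probability at least $0.83$. On $\mathcal E$,
\begin{equation}\label{eq:close}
\sum_{t\le n}|p^*-p_t|\le\frac J{1000},\qquad
\sum_{t\le n}\big(p_t-\tfrac12\big)^2\le\frac J{500}+\frac{2nw^2J}{\gamma^2}\le\frac J{500}+\frac{4\sqrt J}\gamma\le0.006J .
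\end{equation}

\emph{The posterior is a product.} Let $\omega$ consist of the selected agents and all internal randomness of the algorithm, excluding the draws of the actions. It is independent of $\sigma$. By induction on $t$, the state of agent $i$ in round $t$ is determined by $\omega$, the earlier actions and the parameters within distance $t$ of $i$. A ball of radius $n$ meets at most one island. So for $t\le n$, the number $p_t$ is a function of $\omega$, of $x_1,\dots,x_{t-1}$, and of one sign $\sigma_{j(t)}$ whose index is determined by $\omega$.

Given $\omega$, the likelihood of $x=(x_1,\dots,x_n)$ is $P_\sigma(x)=\prod_{t\le n}p_t^{x_t}(1-p_t)^{1-x_t}$. Each factor involves a single sign. The signs are therefore independent given $(\omega,x)$; let $\nu_j$ be their conditional means. With $\bar P=2^{-J}\sum_\sigma P_\sigma$, Bayes' rule gives
\[
\Lambda:=P_\sigma(x)/\bar P(x)=\prod_j(1+\nu_j\sigma_j).
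\]

\emph{Small regret reveals little.} Each of the variables
\[
W_1=\frac{2^nP_\sigma(x)}{\prod_{t\le n}\big(1+4(p_t-\frac12)^2\big)},\qquad
W_2=\frac{2^{-n}}{\bar P(x)},\qquad
W_3=\Lambda^{-1/2}\exp\Big(\frac18\sum_j\nu_j^2\Big)
\]
has expectation at most $1$. For $W_1$, condition round by round and use $2p^2+2(1-p)^2=1+4(p-\frac12)^2$. For $W_2$, sum over $x$. For $W_3$, use
\[
\E\big[\Lambda^{-1/2}\mid\omega,x\big]=\prod_j\frac{\sqrt{1+\nu_j}+\sqrt{1-\nu_j}}2\le\prod_j\Big(1-\frac{\nu_j^2}8\Big).
\]
So all three are at most $20$, except with probability $0.15$. In that case $\Lambda\le400\exp\big(4\sum_t(p_t-\frac12)^2\big)$. If $\mathcal E$ also occurs, then \eqref{eq:close} gives
\begin{equation}\label{eq:info}
\sum_j\nu_j^2\le8\log20+4\log\Lambda\le16\log20+16\sum_{t\le n}\big(p_t-\tfrac12\big)^2\le J/4 .
\end{equation}

\emph{Little information does not locate $p^*$.} Draw $\hat t\in[n]$ uniformly and independently. By \eqref{eq:close} and Markov's inequality, the event that $\mathcal E$ occurs and $|p^*-p_{\hat t}|>J/(50n)$ has probability at most $0.05$. So with probability at least $0.63$,
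\begin{equation}\label{eq:three}
\sum_j\nu_j^2\le J/4,\qquad\mu_*\in[\gamma,3\gamma],\qquad|\gamma/\mu_*-p_{\hat t}|\le J/(50n).
\end{equation}
Now condition on $\omega$, $x$, $\hat t$ and $\sigma_{j(\hat t)}$, and suppose that the first condition holds. Then $p_{\hat t}$ is fixed. The other signs are independent, with total variance at least $3J/4-1\ge J/2$. On $[\gamma,3\gamma]$ the function $\gamma/\mu$ decreases at rate at least $1/(9\gamma)$. The last two conditions therefore confine $\sum_j\sigma_j$ to a fixed interval of length at most
\[
\frac2w\cdot9\gamma\cdot\frac J{25n}\le0.72\sqrt J .
\]
By Lemma~\ref{lem:tools}(iv), \eqref{eq:three} has probability at most $0.72/\sqrt\pi+4\sqrt{2/J}<0.42$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $\ell_0=\log_2(2NT)$. If $J\ge\gamma^{-2}$ is an integer and $\Phi>9\ell_0^{4/3}J$, then $G$ has a system of $J$ islands.
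\end{lemma}
\begin{proof}
Let $g(\rho)$ be the least mass that is left uncovered by at most $2J$ balls of radius $\rho$. We claim that some $\rho\in\{1,2,4,\dots\}$ with $\rho<T$ satisfies
\begin{equation}\label{eq:scale}
\rho\,g(\rho)>16\ell_0\gamma J^{3/2}.
\end{equation}
There are at most $\ell_0$ such radii. Suppose that all of them fail, and let $Z$ be the union of their optimal sets of centers. Then $|Z|\le2J\ell_0$ and
\[
M(Z)=\sum_{k=0}^{T-1}m\{i:\dist(i,Z)>k\}\le1+\sum_\rho\rho\,g(\rho)\le17\ell_0^2\gamma J^{3/2}.
\]
This gives $\Phi\le(2+17^{2/3})\ell_0^{4/3}J$, contrary to the hypothesis. Fix $\rho$ as in \eqref{eq:scale}, and write $g=g(\rho)$ and $\Delta=\rho/\ell_0$.

We use ball growing \cite{awerbuch}. While the set $U$ of remaining vertices is nonempty, pick $i\in U$ and let $U_k$ be the part of $U$ within distance $k\Delta$ of $i$ in $G$. Take the least $k\ge0$ with $|U_{k+1}|\le2|U_k|$; it satisfies $k\le\log_2N$. Call $U_{k+1}$ a cell and $U_k$ its core, and remove the cell from $U$. The cells partition $[N]$, and each lies in a ball of radius $\rho$. Each core has at least half the mass of its cell. Distinct cores are more than $\Delta$ apart.

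Set aside the $2J$ cells with the largest cores. The other cells have total mass at least $g$, so their cores have total mass at least $g/2$. If the $2J$ largest cores all have mass at least $g/(4J)$, take $J$ of them. Otherwise all the other cores have mass below $g/(4J)$. Merge these greedily into groups of mass in $[g/(4J),g/(2J))$, leaving less than $g/(4J)$ unused. This produces more than $J-\frac12$ groups, and hence at least $J$.

In both cases, shrink $J$ of the sets to the common size $\lceil gN/(4J)\rceil$. Their mass is $w\ge g/(4J)$. By \eqref{eq:scale}, $2n\le4\gamma\sqrt J/w\le16\gamma J^{3/2}/g<\Delta<T$, so they are islands.
\end{proof}

\begin{theorem}\label{thm:lower}
For every graph $G$, every $T\ge2$ and every $\gamma\le1/4$,
\[
\calR^*\ge\max\Big\{\frac1{6\gamma}\sqrt{\frac TN},\ \frac{\Phi}{9000\,\ell_0^{4/3}}\Big\}-\frac{1001}{\gamma^2}.
\]
\end{theorem}
\begin{proof}
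For the second term, let $J=\lceil\Phi/(9\ell_0^{4/3})\rceil-1$. If $J\ge10^6\gamma^{-2}$, apply Lemmas~\ref{lem:packing} and~\ref{lem:islands}. Otherwise that term is at most $1001\gamma^{-2}$, and $\calR^*\ge0$ suffices.

The first term is a standard two-point bound. Put $\Delta=1/\sqrt{NT}$. If $\Delta>\gamma$, the term is below $\gamma^{-2}$, so assume $\Delta\le\gamma$. Give all agents the cost parameter $2\gamma$, or give all of them $2\gamma+\Delta$, with standard Gaussian noise. The two laws of the run have Kullback--Leibler divergence at most $NT\Delta^2/2=1/2$, and so total variation distance at most $1/2$. Under the second law, safety gives $p_t\le\gamma/(2\gamma+\Delta)$ for all $t$ with probability at least $0.9$. Under the first law this event has probability at least $0.4$, and on it the regret is at least $T\Delta/(6\gamma)$.
\end{proof}

Theorem~\ref{thm:upper} with $\delta=1/10$ and Theorem~\ref{thm:lower} give the characterization.

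\begin{corollary}\label{cor}
Fix $d$. Uniformly over all graphs $G$, all $T\ge2$ and all $\gamma\le1/4$,
\[
\calR^*+\gamma^{-2}=\tilde\Theta\Big(\frac1\gamma\sqrt{\frac TN}+\Phi+\gamma^{-2}\Big),
\]
where $\tilde\Theta$ hides powers of $\log(NT)$.
\end{corollary}

\begin{remark}
Lemma~\ref{lem:islands} uses safety only to bound $\sum_t|p^*-p_t|$. It therefore also applies to unsafe algorithms, if we charge them the positive part of each round's regret plus $1/\gamma$ times each violation of \eqref{eq:safe}.
\end{remark}

\begin{remark}
The exponent $2/3$ is caused by the constraint. Take two actions, no noise, no edges and no constraint. After trying both actions, agent $i$ knows its reward difference $\Delta_i\in[-2,2]$. Let the selected agent play the second action with probability $\frac12+\Delta_i/4$. The actions are then independent coin flips with bias $\Delta/4$, where $\Delta$ is the global difference. A sequential Hoeffding test finds the sign of $\Delta$ within $O(\ell/\Delta^2)$ rounds, each of which costs at most $|\Delta|$. The regret is thus $O(\sqrt{T\ell})$ for every $N$. With the constraint, a constant $\gamma$ and $N\ge T$, the noiseless regret is $\tilde\Omega(T^{2/3})$.
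\end{remark}

\section{Examples}

\subsection{Different Network Structures}

\emph{Connected graphs.} For an integer $\rho\ge1$, let $Z$ be a maximal set with pairwise distances greater than $2\rho$. The balls of radius $\rho$ around its points are disjoint, and each has at least $\min\{N,\rho\}$ vertices. So $\Phi\le1+N/\rho+(2\rho/\gamma)^{2/3}$. Taking $\rho=\lceil N^{3/5}\gamma^{2/5}\rceil$, or using $\Phi\le N$ if $N^{3/5}\gamma^{2/5}<1$, gives $\Phi=O((N/\gamma)^{2/5})$. A single center gives $\Phi\le1+(\operatorname{diam}(G)/\gamma)^{2/3}$.

\emph{Paths and grids.} Consider a grid of fixed dimension $D$ with equal sides. For $k\le N/2$ centers, the best value of $M(Z)$ is of order $\min\{T,(N/k)^{1/D}\}$. Evenly spaced centers attain this, and a ball of radius $\rho$ has at most $(2\rho+1)^D$ vertices. Hence
\[
\Phi=\Theta\big(\min\{N,\ (N/\gamma^D)^{2/(3D+2)},\ (T/\gamma)^{2/3}\}\big).
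\]
For constant $\gamma$ and $T\ge N$, this is $N^{2/5}$ on the path and $N^{1/4}$ on the square grid.

\emph{Bottlenecks.} Join two cliques by a path of $\lfloor\sqrt N\rfloor$ vertices. One center in each clique gives $M(Z)\le2$, so $\Phi=O(\gamma^{-2/3})$. The diameter is of the same order as for the square grid, yet the network costs essentially nothing.

\emph{No edges.} Here $M(Z)=T(1-|Z|/N)$, so $\Phi=\Theta(\min\{N,(T/\gamma)^{2/3}\})$. Safe learning with sublinear regret is possible without a single message, uniformly in $N$.

\subsection{Effect of Network Size}

On complete graphs the minimax rate improves as $N$ grows, in line with the experiments of \cite{source}. On paths and edgeless graphs there is a best size. Fix $d$ and $\gamma$ and ignore logarithms. On a path the minimax regret is $\sqrt{T/N}+\min\{N^{2/5},T^{2/3}\}$. It is smallest at $N=T^{5/9}$, where it equals $T^{2/9}$. With no edges it is smallest at $N=T^{1/3}$, where it equals $T^{1/3}$. In both cases a very large network has regret $T^{2/3}$, which is worse than the $\sqrt T$ of a single agent.

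\section{Conclusion and future work}

The common action of the cooperative constrained linear bandit is a broadcast channel, and the cost constraint puts a constant price on each bit sent through it. Balancing this price against the delay along the edges gives the $k$-median quantity $\Phi$, which determines the minimax regret on every graph. One algorithm attains this rate without knowing the graph.

Several gaps remain. We have not determined the optimal dependence of the network term on $d$, and the logarithmic factors and the additive $\gamma^{-2}$ are not matched. The lower bound uses a finite decision set, so it does not rule out smaller regret for particular classes such as convex sets. It would also be interesting to know the rate when \eqref{eq:safe} is required only on average over the choice of $a(t)$.

\end{document}
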